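# Outcome Splitting for Experimental Selection Correction: The Optimal Variance with Multiple Secondary Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

Experimental selection correction (ESC) removes selection bias from an observational estimate of a treatment effect by running an experiment on secondary outcomes. A recent design method assumes that several sets of secondary outcomes are valid, and attains the smallest of their separate efficiency bounds under a budget. We show that the same identification assumptions permit a smaller variance. We split the primary outcome into pieces, correct each piece with a different set, and optimize the split jointly with the design. A two-stage procedure attains the resulting variance under a hard budget cap. The improvement can be an arbitrarily large factor, and it exceeds 21% in the simulation model of the earlier work. We also prove a matching local minimax lower bound over adaptive designs and all estimators. For nested candidate sets with a positive outcome density, this bound holds in the exact identification model. For arbitrary candidate sets, it holds if latent unconfoundedness may fail by $O(1/n)$ for the smaller sets.

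## 1 Introduction

Observational records often contain a primary outcome that an experiment cannot afford to wait for. When confounding is captured by secondary outcomes, an experiment that measures only those outcomes identifies the primary average treatment effect (ATE). This is the ESC approach of Athey et al. (2025).

Anonymous (2026) studies how to design that experiment. Every set $A$ in a finite collection $\mathcal A$ is assumed to satisfy the ESC conditions. Their procedure, EfficientESC, learns the set and assignment rule that minimize the cost-adjusted bound $\sigma_h^2(A,\varrho)$ of Chen & Ritzwoller (2023). Their main theorem shows that its estimator is asymptotically normal with the minimized variance.

However, $\sigma_h^2(A,\varrho)$ is the efficiency bound when $A$ alone is assumed valid. Assuming several sets valid restricts the observed distribution, and selecting one set leaves these restrictions unused.

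**Example 1 (A prognostic outcome).** Suppose selection depends on $S_1$, while $S_2$ only helps to predict the primary outcome. The estimator based on $\{1\}$ learns the law of $S_2$ given $S_1$ from the observational sample alone. The estimator based on $\{1,2\}$ learns it from the experiment alone. Both samples are informative about this law, yet neither estimator uses both. The simulation model of Anonymous (2026) has this structure.

We make three contributions. *First*, we introduce outcome splits and the associated oracle variance $\sigma_\star^2$. It never exceeds the variance of EfficientESC. It is strictly smaller whenever the selected set contains another candidate, unless an explicit cancellation occurs, and the ratio of the two variances is unbounded.

*Second*, we give a procedure, SplitESC, that attains $\sigma_\star^2$ with valid confidence intervals. It needs no unique oracle design, no Donsker condition and no VC restriction on the oracle rule, and it never overspends. In exchange, it needs nuisance rates for every candidate set.

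*Third*, we prove that adaptive designs and other estimators cannot improve on $\sigma_\star^2$, in the sense of Theorem 3. The main difficulty is to construct least favorable submodels that satisfy all the conditional independences at once. These constraints are nonlinear and can be singular.

**Notation.** We write $\varsigma_w=2w-1$. Expectations under the observational law and the experimental covariate law are $E_O$ and $E_E$. We use $0/0=0$ and $x/0=\infty$ for $x>0$. QMD means differentiable in quadratic mean.

## 2 Related Work

**Combining experimental and observational data.** Chen & Ritzwoller (2023) show that the ESC influence function is unique for a single set. Graham et al. (2024) develop general influence-function theory for data fusion. Besides Anonymous (2026), the closest design result is Kawato (2026), who optimizes recruitment and assignment for a fixed surrogate vector under statistical surrogacy.

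**Overidentification.** Chen & Santos (2018) link local overidentification to efficiency gains, and Chen & Xie (2025) apply this link to long-term models with bridge functions. Rotnitzky & Smucler (2020) show that the best adjustment set in a causal graph need not be efficient. Phung & Shpitser (2026) study influence functions under several conditional independences, and Guo et al. (2025) combine influence functions under a Verma constraint. Our splits follow the same principle of adding estimators of zero. Here the independences involve potential outcomes, and the experiment that makes them usable is itself being designed.

**Adaptive experimental design.** We use a pilot as in Hahn et al. (2011). The idea of bounding all adaptive designs through one least favorable submodel comes from Armstrong (2022); see also Li & Simchi-Levi (2026). Gupta et al. (2024) allocate a budget across data sources for finitely many moment conditions. Cowen-Breen et al. (2026) allocate it across subsets of predictors for mean estimation.

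## 3 The Oracle Problem

### 3.1 Problem setup

We observe $n$ i.i.d. records $(X,W,S,Y)\sim P_O$. Here $W$ is a binary treatment, $X$ and $S=S(W)$ are Euclidean, and $Y=Y(W)$ is real. The target is $\tau=E_O\{Y(1)-Y(0)\}$. The finite collection $\mathcal A$ contains its union $A_P$, and we take $S=S_{A_P}$. Experimental units have i.i.d. covariates with law $P_E^X$. We keep the identification conditions of Anonymous (2026).

**Assumption 1.** For every $A\in\mathcal A$ and $w\in\{0,1\}$:

1. Experimental assignment is randomized given $X$.
2. The law of $(S_A(w),Y(w))$ given $X$ is the same in both populations.
3. $W\perp Y(w)\mid S_A(w),X$ in the observational population.
4. The ratio $r=dP_O^X/dP_E^X$ exists, and the observational probability $\rho_{w,A}=P(W=w\mid S_A(w),X)$ lies in $(0,1)$.

An *action* $a=(w,A)$ assigns arm $w$ and measures $S_A$ at a known cost $c_a(x)$. In a sum over $a$, the letters $w$ and $A$ denote its components.

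**Assumption 2.** For some $\epsilon>0$ and $q>2$, we have $\rho_a\in[\epsilon,1-\epsilon]$, $r,c_a\in[\epsilon,1/\epsilon]$, and $E_O|Y(w)|^q<\infty$.

Let $Q_w$ be the observational-population law of $(X,S(w),Y(w))$, with expectation $E_w$. Let $P_w=P_O(\,\cdot\,,W=w)$, a measure on $(X,S,Y)$, and let $E_{O,w}$ denote expectation under $P_O$ given $W=w$. Put $\mathcal F_A=\sigma(X,S_A)$ and $\mathcal G_A=\sigma(X,S_A,Y)$. Part 3 of Assumption 1 says that

$$dP_w=\rho_{w,A}\,dQ_w\ \text{ on }\mathcal G_A,\qquad\text{with }\rho_{w,A}\text{ being }\mathcal F_A\text{-measurable}.\tag{1}$$

Hence $E_w(f\mid\mathcal F_A)=E_{O,w}(f\mid\mathcal F_A)$ for integrable $\mathcal G_A$-measurable $f$. Write $\mu_{w,A}=E_w(Y\mid\mathcal F_A)$ and $\bar\mu_w=E_w(Y\mid X)$.

### 3.2 Outcome splits and their influence functions

A *split* is a family $g=(g_a)$ such that

$$g_{w,A}\in L_2(Q_w,\mathcal G_A),\qquad \sum_{A\in\mathcal A}g_{w,A}=Y-\bar\mu_w(X).$$

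Each piece depends only on $(Y,S_A,X)$, so it can be corrected using its own set $A$. Let $\nu_a=E_w(g_a\mid\mathcal F_A)$. A *design* gives action $a$ to a unit with probability $p_a(X)$. Adding the ESC influence functions of the pieces gives

$$\psi_O(g)=\bar\mu_1-\bar\mu_0-\tau+\sum_a\varsigma_w1\{W=w\}\frac{g_a-\nu_a}{\rho_a},\qquad \psi_E(p,g)=\varsigma_w\frac{r\nu_a}{p_a},$$

where $\psi_E$ is evaluated at the action the unit receives. Both have mean zero. For $\psi_E$ this follows from $\sum_AE_w(\nu_{w,A}\mid X)=0$.

### 3.3 Experimental budget

The budget is $b$, with $n/b\to h\in(0,\infty)$. A design costs $\bar c(p)=\sum_aE_E(c_ap_a)$ per unit. Its *intensity* $m(p)=p/\{h\bar c(p)\}$ counts experimental units per observational record. Intensities form the convex set

$$\mathcal M=\Big\{m\ge0:\ \sum_am_a(x)\text{ is constant in }x,\quad h\sum_aE_E(c_am_a)=1\Big\}.$$

**Remark 1 (Recruitment).** One may add an action that declines a unit at a screening cost in $[\epsilon,1/\epsilon]$. It has $\nu_a=0$ and carries no information. All results and proofs then also cover covariate-dependent recruitment.

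### 3.4 The design objective

Define

$$V(m,g)=E_O\psi_O(g)^2+\sum_aE_w\frac{r\nu_a^2}{m_a},\qquad \sigma_\star^2=\inf_{m\in\mathcal M}\inf_gV(m,g).\tag{2}$$

Mixing $m$ with a fraction $\delta$ of the uniform intensity increases $V$ by a factor of at most $1/(1-\delta)$. The infimum may therefore be restricted to intensities bounded away from zero.

Suppose a design measures one set $A$ under an assignment rule $\varrho$ bounded away from 0 and 1. The split with $g_{w,A}=Y-\bar\mu_w$ and all other pieces zero gives exactly the criterion $\sigma_h^2(A,\varrho)$ of Anonymous (2026). Write $(A^*,\varrho^*)$ for their oracle design.

**Proposition 1 (Improvement).** Under Assumptions 1 and 2, $\sigma_\star^2\le\sigma_h^2(A^*,\varrho^*)$. Suppose $B\in\mathcal A$ is a proper subset of $A=A^*$, and let $m$ be the intensity of $(A^*,\varrho^*)$. Then $\inf_gV(m,g)<\sigma_h^2(A^*,\varrho^*)$ unless, for both $w$,

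$$\Xi_w:=E_w\Big[(Y-\mu_{w,A})^2\Big(\frac1{\rho_{w,B}}-\frac1{\rho_{w,A}}\Big)-\frac{r(\mu_{w,A}-\mu_{w,B})^2}{m_{w,A}}\ \Big|\ \mathcal F_B\Big]=0\quad\text{a.s.}$$

## 4 SplitESC

### 4.1 Learning the design and the split using a pilot experiment

Let $\phi_1(y)=1$ and $\phi_2(y)=y$, and let $\phi_3,\phi_4,\dots$ list the indicators $1\{y\le y'\}$ with rational $y'$. Let $\chi_{A,1},\chi_{A,2},\dots$ list the indicators of lower orthants in $(x,s_A)$ with rational corners. For an integer $L$ and $\|\theta\|_\infty\le L$, set

$$g^\theta_{w,A}=\sum_{j,k\le L}\theta_{w,A,j,k}\,\chi_{A,j}\,\phi_k\quad(A\ne A_P),\qquad g^\theta_{w,A_P}=Y-\bar\mu_w-\sum_{A\ne A_P}g^\theta_{w,A}.$$

Fix refining partitions of the covariate space that generate its Borel sets, with at most $L$ cells in the $L$th. Candidate designs are constant on these cells and satisfy $p_a\ge1/L$.

Set aside $2n_P$ observational records. Run $2n_P$ experimental units with a fair coin, measuring $A_P$. On the first half of each sample, estimate

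- the regressions $\bar\mu_w$ and $E_w\{\phi_k(Y)\mid\mathcal F_A\}$ for $k\le L$;
- the weights $\rho_a$ and $r$, clipped to the ranges in Assumption 2.

The functions $g_a^\theta$ and $\nu_a^\theta$ are affine in these regressions. Let $\hat g_a^\theta$ and $\hat\nu_a^\theta$ be their plug-in versions, and define

$$U_\theta=\hat{\bar\mu}_1-\hat{\bar\mu}_0+\sum_a\varsigma_w1\{W=w\}\frac{\hat g^\theta_a-\hat\nu^\theta_a}{\hat\rho_a}.$$

Choose $(\hat p,\hat\theta)$ to minimize

$$\hat V(p,\theta)=\widehat{\operatorname{Var}}(U_\theta)+\frac nb\,\hat c(p)\,\hat E\Big[2\hat r^2\sum_A\frac{(\hat\nu^\theta_{W,A})^2}{p_{W,A}}\Big].$$

The variance is computed on the second observational half. The average $\hat E$ and the average cost $\hat c(p)$ are computed on the second experimental half. In the variables $\theta$ and $m=bp/\{n\hat c(p)\}$, the constraints are linear and the objective is a convex quadratic plus quadratic-over-linear terms. The problem is therefore convex, even when costs depend on the arm.

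### 4.2 Main experiment and treatment effect estimation

Let $b'$ be the remaining budget. Enroll $N=\lfloor(1-n_P^{-1/4})b'/\hat c(\hat p)\rfloor$ units under $\hat p$, stopping early if the next action is unaffordable. For a unit receiving action $a$, put $T=\varsigma_w\hat r\hat\nu_a^{\hat\theta}/\hat p_a$. Using these units and the remaining $n-2n_P$ observational records, compute

$$\hat\tau=\overline{U_{\hat\theta}}+\overline T,\qquad \hat\sigma^2=\widehat{\operatorname{Var}}(U_{\hat\theta})+\frac nN\widehat{\operatorname{Var}}(T),$$

where bars denote sample means. The confidence interval is $\hat\tau\pm z_{1-\alpha/2}\hat\sigma/\sqrt n$.

## 5 Theoretical Results

### 5.1 Recovery of the oracle variance

Let $e_\mu$ and $e_\rho$ be the largest $L_2(Q_w)$ errors among the fitted regressions and the fitted weights, respectively.

**Assumption 3.** $n_P\to\infty$, $n_P/n\to0$, $L\to\infty$ and $L\le\log n_P$. For every fixed $k$,
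$$L^k\,(e_\mu+e_\rho+\sqrt n\,e_\mu e_\rho)=o_p(1).$$

This is the product-rate condition of Chernozhukov et al. (2018), with room for slow growth of $L$. Suppose that for each fixed $L$ the learners are consistent with error product $o_p(n_P^{-1/2})$. A diagonal argument then gives Assumption 3 with $n_P=\lfloor n/L\rfloor$ and $L$ growing slowly enough. If the errors are $O_p(n_P^{-\gamma})$ and $O_p(n_P^{-\gamma'})$ with $\gamma,\gamma'>0$ and $\gamma+\gamma'>1/2$, one can take $n_P=\lfloor n/\log n\rfloor$ and $L=\lfloor\log n_P\rfloor$.

**Theorem 1 (Oracle recovery).** Under Assumptions 1–3, both $V(m(\hat p),g^{\hat\theta})$ and $\hat V(\hat p,\hat\theta)$ converge in probability to $\sigma_\star^2$.

### 5.2 Asymptotic properties of the proposed estimator

Consider laws $P^t$, for $t$ near zero, with $P^0$ the true law and $P_E^X$ fixed. Let $\tau^t$ be the ATE. Call this path *admissible* if:

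- $P_O^t$ and $Q_w^t$ are QMD at zero, and $\sup_tE_w^tY^2<\infty$;
- Assumption 1 holds for $A_P$ at every $t$;
- for all $w$ and $A\in\mathcal A$, in the observational population,

$$E^t\big|P^t(W=w\mid X,S_A(w),Y(w))-P^t(W=w\mid X,S_A(w))\big|=O(t^2).\tag{3}$$

Call it *exact* if the left side of (3) is zero, so that all of Assumption 1 holds along the path. The constant path is exact.

**Theorem 2 (Asymptotic normality and regularity).** Suppose Assumptions 1–3 hold and $\sigma_\star>0$. For every admissible path and every sequence $t_n=O(n^{-1/2})$, under $P^{t_n}$,
$$\sqrt n(\hat\tau-\tau^{t_n})\to_d\mathcal N(0,\sigma_\star^2),\qquad \hat\sigma^2\to_p\sigma_\star^2.$$
In particular, the interval has asymptotic coverage $1-\alpha$.

**Remark 2 (Using only the original nuisance functions).** If the list $\phi_k$ stops at $\phi_2$, the procedure uses only the nuisance functions of EfficientESC. The same proofs give Theorems 1 and 2 with (2) restricted to splits that are affine in $Y$ with bounded slope. All improvements in Proposition 1 and Section 6 use such splits. For binary $Y$, stopping at $\phi_2$ loses nothing.

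### 5.3 Optimality over adaptive designs

A *strategy* sees the observational sample and the covariates of a stream of $O(n)$ experimental units. It may know $P_E^X$ and may randomize. It visits the units in order, and at each one it chooses an action or ends the experiment, using everything seen so far. Its expected spending must be at most $b+o(b)$, uniformly over the local laws below. This class includes EfficientESC, SplitESC, stratified randomization and response-adaptive designs.

**Theorem 3 (Lower bound).** Suppose Assumptions 1 and 2 hold, and let $\delta>0$.

(a) There are an admissible path and a constant $C$ such that every sequence of strategies and estimators $\tilde\tau$ satisfies
$$\liminf_{n\to\infty}\ \sup_{|t|\le C/\sqrt n}E^t\min\{n(\tilde\tau-\tau^t)^2,\ C^3\}\ \ge\ \sigma_\star^2-\delta.$$

(b) Suppose also that $\mathcal A$ is nested, and that each $Y(w)$ given $(S(w),X)$ has a strictly positive density with respect to a fixed $\sigma$-finite measure. Then the path can be taken exact.

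By Theorem 2, the corresponding limit superior for SplitESC is at most $\sigma_\star^2$ on every admissible path and for every $C$. The two bounds therefore match. Part (b) covers Gaussian errors and binary outcomes with success probabilities in $(0,1)$. It needs no completeness or rank condition.

## 6 Analytic Examples

Let $\mathcal A=\{A_1\subset\dots\subset A_J\}$. For each arm, suppressing $w$, put $\mu_0'=\bar\mu_w$, $\mu_j'=\mu_{w,A_j}$ and $\mu_{J+1}'=Y$. Let $\Delta_j=\mu_j'-\mu_{j-1}'$ and $M_j=\sum_{k\ge j}m_{w,A_k}/r$, with $M_{J+1}=0$.

**Proposition 2 (Closed form).** Suppose Assumptions 1 and 2 hold, $\rho_{w,A_j}=\rho_w$ for all $j$, and $M_1$ is bounded away from zero. Then
$$\min_gV(m,g)=\operatorname{Var}_O(\bar\mu_1-\bar\mu_0)+\sum_wE_w\Big[\frac{\Delta_1^2}{M_1}+\sum_{j=2}^{J+1}\frac{\Delta_j^2}{\rho_w+M_j}\Big].$$

Where the single-set estimator has denominator $M_j$ or $\rho_w$, the optimal split has their sum.

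**The simulation model of Anonymous (2026).** This model satisfies the conditions of Proposition 2 and Theorem 3(b). Their oracle measures $\{1,2\}$, has $h\bar c=0.92$, and has variance $15.25$, of which $6.017$ is observational. In each covariate stratum, $(E\Delta_1^2,E\Delta_2^2)$ is $(4/3,\,3.61)$ in one arm and $(1/12,\,0.81)$ in the other. Also $\Delta_2$ is independent of $\rho_w$, whose logit is uniform on $[-2,2]$. Thus
$$H(M):=E\frac1{\rho_w+M}=\frac1M-\frac1{4M(1+M)}\log\frac{M+(1+M)e^2}{M+(1+M)e^{-2}}.$$
Assign the first of these arms with probability $\varrho$, and put $M=\varrho/0.92$ and $M'=(1-\varrho)/0.92$. Proposition 2 gives
$$6.017+\frac4{3M}+3.61\,H(M)+\frac1{12M'}+0.81\,H(M').$$

| Estimator | $\varrho$ | Asymptotic variance |
|---|---|---|
| EfficientESC oracle | 0.702 | 15.25 |
| Optimal split, same experiment | 0.702 | 12.08 |
| Optimal split, new assignment | 0.800 | 11.95 |

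**An unbounded gain.** Take no covariates, unit costs and $\mathcal A=\{\{1,2\},\{1,3\},\{1,2,3\}\}$. Let $S_1,S_2,S_3,\varepsilon$ be independent standard normal variables unaffected by treatment, and let
$$Y(w)=h^{-1/2}S_1+S_2+S_3+\varepsilon.$$
Let the observational treatment probability be any function of $S_1$ with values in $[1/4,3/4]$. Every $\mu_{w,A}$ has variance at least one, so $\sigma_h^2(A,\varrho)\ge4h$ for every $(A,\varrho)$.

Now use the split
$$g_{w,\{1,2\}}=S_3+\varepsilon,\qquad g_{w,\{1,3\}}=S_2+\varepsilon,\qquad g_{w,\{1,2,3\}}=h^{-1/2}S_1-\varepsilon.$$
Each piece is a function of $Y$ and its own set, and the first two have $\nu_a=0$. Measuring all outcomes under a fair coin gives $V=3E(1/\rho_0+1/\rho_1)+4\le20$. Hence $\sigma_h^2(A^*,\varrho^*)/\sigma_\star^2\ge h/5$, which is unbounded with overlap and costs held fixed.

## 7 Discussion

When several secondary-outcome sets are valid, combining them can be much more precise than selecting one. The result has three limitations. *First*, for non-nested collections our lower bound uses the $O(1/n)$ slack in (3), and we have not shown that the slack can be removed. *Second*, the gain relies on the validity of every candidate that the split uses, and on nuisance rates for all candidates. *Third*, each unit's set is chosen before any of its outcomes are seen. Sequential measurement within a unit is outside our design class.

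## References

Anonymous. Designing experimental selection correction with multiple secondary outcomes. arXiv:2612.29981, 2026.

T. Armstrong. Asymptotic efficiency bounds for a class of experimental designs. arXiv:2205.02726, 2022.

S. Athey, R. Chetty, and G. Imbens. The experimental selection correction estimator: Using experiments to remove biases in observational estimates. NBER, 2025.

J. Chen and D. Ritzwoller. Semiparametric estimation of long-term treatment effects. *Journal of Econometrics*, 237:105545, 2023.

X. Chen and A. Santos. Overidentification in regular models. *Econometrica*, 86, 2018.

X. Chen and H. Xie. On local overidentification and efficiency gains in modern causal inference and data combination. arXiv:2510.16683, 2025.

V. Chernozhukov et al. Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal*, 21, 2018.

C. Cowen-Breen et al. Multiple-prediction-powered inference. arXiv:2603.27414, 2026.

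K. Fan. Minimax theorems. *Proceedings of the National Academy of Sciences*, 39, 1953.

R. Gill and B. Levit. Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli*, 1, 1995.

E. Graham, M. Carone, and A. Rotnitzky. Towards a unified theory for semiparametric data fusion with individual-level data. arXiv:2409.09973, 2024.

A. Guo, L. Liu, D. Benkeser, and R. Nabi. Causal inference with the napkin graph. arXiv:2512.19861, 2025.

S. Gupta, Z. Lipton, and D. Childers. Online data collection for efficient semiparametric inference. arXiv:2411.03195, 2024.

J. Hahn, K. Hirano, and D. Karlan. Adaptive experimental design using the propensity score. *Journal of Business & Economic Statistics*, 29, 2011.

K. Kawato. Adaptive experiments with observational data: Efficient experimental design and asymptotic time-uniform inference for long-term treatment effects. arXiv:2611.30595, 2026.

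J. Li and D. Simchi-Levi. Semiparametric efficiency in sequential experiments: Characterization and design via average propensity. arXiv:2606.31190, 2026.

T. Phung and I. Shpitser. A characterization of the orthocomplement of the tangent space of semiparametric Markov models. arXiv:2607.23439, 2026.

A. Rotnitzky and E. Smucler. Efficient adjustment sets for population average causal treatment effect estimation in graphical models. *Journal of Machine Learning Research*, 21, 2020.

A. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.

B. von Bahr and C.-G. Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Annals of Mathematical Statistics*, 36, 1965.

# Appendix

Appendix A gives a dual formula for $\sigma_\star^2$ and proves the propositions. Appendix B proves the theorems. We use the standard facts that QMD passes to marginal laws, with conditionally averaged scores, and to conditional laws in mean square, with conditionally centered scores. By (1) and Assumption 2, norms under $P_w$ and $Q_w$ are equivalent.

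## A Additional Theoretical Results

### A.1 Scores and duality

Let $\mathcal T$ be the linear space of triples $s=(\ell,\alpha_0,\alpha_1)$ with $\ell\in L_2(P_O)$, $E_O\ell=0$ and $\alpha_w\in L_2(Q_w)$, such that for all $w$ and $A$,
$$E_w(\alpha_w\mid X)=E_O(\ell\mid X),\qquad \gamma_{w,A}:=E_w(\alpha_w\mid\mathcal G_A)-E_{O,w}(\ell\mid\mathcal G_A)\ \text{ is }\mathcal F_A\text{-measurable}.$$
Put $s_a=E_w(\alpha_w\mid\mathcal F_A)-E_w(\alpha_w\mid X)$ and $i_a(X)=E_w(s_a^2\mid X)$. Define
$$\dot\tau(s)=\sum_w\varsigma_wE_w(Y\alpha_w),\qquad I_m(s)=E_O\ell^2+\sum_aE_E(m_ai_a),\qquad I(s)=\sup_{m\in\mathcal M}I_m(s).$$

**Lemma A.1.** The scores $s$ of $(P_O^t,Q_0^t,Q_1^t)$ on an admissible path belong to $\mathcal T$, and $\tau^t=\tau+t\dot\tau(s)+o(t)$. For every $s\in\mathcal T$ and every split,
$$\dot\tau(s)=E_O\{\psi_O(g)\ell\}+\sum_a\varsigma_wE_w(\nu_as_a).\tag{4}$$
Consequently $\dot\tau(s)^2\le V(m,g)I_m(s)$ whenever $V(m,g)<\infty$.

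*Proof.* Let $\pi^t=dP_w^t/dQ_w^t$ on $\mathcal G_A$. QMD gives $(\pi^t/\rho_a-1)/t\to-\gamma_a$ in $Q_w$-probability. By (3), $\pi^t$ is within $o(t)$ in probability of an $\mathcal F_A$-measurable function, so $\gamma_a$ is $\mathcal F_A$-measurable. The condition on $X$ holds because the three laws share their covariate marginal.

For densities $q^t$ of $Q_w^t$, write $Y(q^t-q^0)/t$ as the product of $(\sqrt{q^t}-\sqrt{q^0})/t$ and $Y(\sqrt{q^t}+\sqrt{q^0})$. The first factor converges in $L_2$. The second is bounded in $L_2$ and converges weakly. This gives the expansion of $\tau^t$.

Since $g_a-\nu_a$ is $\mathcal G_A$-measurable and orthogonal to $\gamma_a$, equation (1) gives
$$E_w\{(g_a-\nu_a)\alpha_w\}=E_O[1\{W=w\}(g_a-\nu_a)\ell/\rho_a].$$
Also $E_w(\bar\mu_w\alpha_w)=E_O(\bar\mu_w\ell)$ and $\sum_AE_w(\nu_a\alpha_w)=\sum_AE_w(\nu_as_a)$. Adding these identities proves (4). The last claim is the Cauchy–Schwarz inequality. ∎

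**Lemma A.2.** $\sigma_\star^2=\sup_{s\in\mathcal T}\Phi(s)$, where $\Phi(s)=2\dot\tau(s)-I(s)$.

*Proof.* Lemma A.1 gives $\Phi\le\sigma_\star^2$. For the converse, first fix $m$ bounded away from zero. Consider the Hilbert space of pairs $(\ell,(d_a))$, with $E_O\ell=0$ and $d_a$ being $\mathcal F_A$-measurable, under the squared norm $E_O\ell^2+\sum_aE_w(m_ad_a^2/r)$. The vectors
$$\Psi(g)=\big(\psi_O(g),(\varsigma_wr\nu_a/m_a)_a\big)$$
form an affine set, and $\|\Psi(g)\|^2=V(m,g)$. Let $\Psi^\circ=(\ell,(d_a))$ be the element of least norm in its closure. Put
$$\alpha^\circ_{w,A}=E_{O,w}(\ell\mid\mathcal G_A)-E_{O,w}(\ell\mid\mathcal F_A)+d_{w,A}.$$

Take $f\in L_2(Q_w,\mathcal G_A)$. Adding $f$ to $g_{w,A}$ and subtracting it from $g_{w,A_P}$ gives another split. The change in $\Psi$ is orthogonal to $\Psi^\circ$. By (1), this reads $E_w(f\alpha^\circ_{w,A})=E_w(f\alpha^\circ_{w,A_P})$. Therefore
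$$E_w(\alpha^\circ_{w,A_P}\mid\mathcal G_A)=\alpha^\circ_{w,A},\qquad E_w(\alpha^\circ_{w,A_P}\mid\mathcal F_A)=d_{w,A}.$$
In particular, $E_w(d_{w,A}\mid X)$ does not depend on $A$. The relation $\sum_Am_{w,A}E_w(d_{w,A}\mid X)=0$ holds for each $\Psi(g)$ and passes to the closure. So this common value is zero.

Set $\alpha_w=\alpha^\circ_{w,A_P}+E_O(\ell\mid X)$. Then $s=(\ell,\alpha_0,\alpha_1)\in\mathcal T$ and $s_a=d_a$. By (4),
$$\dot\tau(s)=\langle\Psi(g),\Psi^\circ\rangle=\|\Psi^\circ\|^2=I_m(s).$$
Thus $\mathcal D(m):=\sup_{\mathcal T}(2\dot\tau-I_m)\ge\inf_gV(m,g)\ge\sigma_\star^2$.

For general $m$, let $m'$ be its mixture with a fraction $\delta$ of the uniform intensity. Then $I_{m'}\ge(1-\delta)I_m$, and rescaling $s$ gives $\mathcal D(m')\le\mathcal D(m)/(1-\delta)$. Hence $\mathcal D\ge\sigma_\star^2$ on all of $\mathcal M$.

The set $\mathcal M$ is convex and weak-* compact in $L_\infty$. The function $2\dot\tau(s)-I_m(s)$ is affine and weak-* continuous in $m$, and concave in $s$. Under these conditions the minimax theorem of Fan (1953) permits interchanging the infimum and supremum. This gives $\sup_s\Phi(s)=\inf_m\mathcal D(m)\ge\sigma_\star^2$. ∎

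### A.2 Proofs of Propositions 1 and 2

*Proof of Proposition 1.* The weak inequality holds because the single-set split is feasible. For bounded $\mathcal F_B$-measurable $f$, take
$$g_{w,B}=tf\,(Y-\mu_{w,B}),\qquad g_{w,A}=Y-\bar\mu_w-g_{w,B}.$$
Then $\nu_{w,B}=0$ and $\nu_{w,A}=\mu_{w,A}-\bar\mu_w-tf(\mu_{w,A}-\mu_{w,B})$. The part of $V$ that depends on $t$ is
$$E_w\Big[\rho_{w,A}\Big\{\frac{(1-tf)(Y-\mu_{w,A})}{\rho_{w,A}}+\frac{tf(Y-\mu_{w,B})}{\rho_{w,B}}\Big\}^2+\frac{r\nu_{w,A}^2}{m_{w,A}}\Big].$$
By iterated expectations its derivative at zero is $2E_w(f\,\Xi_w)$. Choose $f=\operatorname{sign}\Xi_w$ and a small negative $t$. ∎

*Proof of Proposition 2.* Let $\kappa_1=0$ and $\kappa_j=\rho_w/(\rho_w+M_j)$ for $2\le j\le J+1$. Set
$$d_j=\frac{\Delta_1}{M_1}+\sum_{k=2}^j\frac{\Delta_k}{\rho_w+M_k},\qquad g_{w,A_j}=(\kappa_{j+1}-\kappa_j)(Y-\mu_j')+\frac{m_{w,A_j}}r\,d_j.$$
The first terms sum to $\sum_k\kappa_k\Delta_k$ and the second terms sum to $\sum_k(1-\kappa_k)\Delta_k$. So $g$ is a split, with $\nu_{w,A_j}=m_{w,A_j}d_j/r$.

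The $\Delta_k$ are martingale differences. For $k\ge2$, the coefficient of $\Delta_k^2$ is $\rho_w/(\rho_w+M_k)^2$ in the observational variance and $M_k/(\rho_w+M_k)^2$ in the experimental variance. The coefficient of $\Delta_1^2$ is $1/M_1$. This gives the stated value.

For minimality, take $\ell=\psi_O(g)$ and $\alpha_w=\bar\mu_1-\bar\mu_0-\tau+\varsigma_wd_{J+1}$. On $\{W=w\}$ their difference is $\varsigma_w\Delta_1/M_1$. This difference and $dP_w/dQ_w$ are both $\mathcal F_{A_1}$-measurable, so $s\in\mathcal T$. Equation (4) gives $\dot\tau(s)=I_m(s)=V(m,g)$. Lemma A.1 then shows that no split does better. ∎

## B Proofs of Main Theoretical Results

### B.1 Proof of Theorem 1

Call a sequence *negligible* if its product with every fixed power of $L$ is $o_p(1)$. The functions
$$\sup_\theta|U_\theta-\tau-\psi_O(g^\theta)|\qquad\text{and}\qquad\sup_\theta|\hat r\hat\nu_a^\theta-r\nu_a^\theta|\tag{5}$$
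are bounded by sums whose lengths and coefficients are polynomial in $L$. Each summand is a regression error, or a bounded weight error times a function of bounded $L_q$ norm. By Hölder's inequality, the latter has $L_2$ norm $O(e_\rho^{1-2/q})$. Hence both functions in (5) have negligible $L_2$ norm. Similarly, $\sup_\theta|\psi_O(g^\theta)|$ and $\sup_\theta|\nu_a^\theta|$ have $L_q$ norms polynomial in $L$.

Since $1/p_a\le L$, the Cauchy–Schwarz and conditional Markov inequalities show that inserting the true nuisance functions changes $\hat V$ negligibly, uniformly in $(p,\theta)$. After this replacement, $\hat V$ is a quadratic expression in polynomially many sample means, with polynomially bounded coefficients. The averaged variables have bounded $L_{q/2}$ norms. By the inequality of von Bahr & Esseen (1965), each mean has $L_1$ error $O(n_P^{-\min(1/2,\,1-2/q)})$. Since $L\le\log n_P$, we obtain $\sup|\hat V-V_n|=o_p(1)$, where $V_n$ is $V$ with its experimental term multiplied by $n/(bh)\to1$.

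It remains to show that the minimum of $V$ over the candidates tends to $\sigma_\star^2$. Fix a split and a design bounded away from zero. The cell averages of the design keep its lower bound and converge almost surely, by martingale convergence. The products $\chi_{A,j}\phi_k$ span a dense subspace of $L_2(Q_w,\mathcal G_A)$. The criterion $V$ is continuous under both approximations. Since always $V\ge\sigma_\star^2$, both claims follow. ∎

### B.2 Proof of Theorem 2

*Budget.* We have $\sup_p|\hat c(p)-\bar c(p)|=O_p(Ln_P^{-1/2})=o_p(n_P^{-1/4})$. The cost of $N$ units is $N\bar c(\hat p)+O_p(\sqrt n)$. Early stopping therefore has vanishing probability, and we may analyze the experiment without it. Also $n/N=h\bar c(\hat p)\{1+o_p(1)\}$.

*Bias.* Condition on the pilot, including the reserved observational records, and drop $\hat\theta$. Let $\delta_a=\hat\nu_a-E_w(\hat g_a\mid\mathcal F_A)$. Using (1) and $\sum_A\hat g_{w,A}=Y-\hat{\bar\mu}_w$,
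$$EU+ET-\tau=\sum_a\varsigma_wE_w\Big[\Big(\frac{\hat r}r-\frac{\rho_a}{\hat\rho_a}\Big)\delta_a\Big]+\sum_w\varsigma_wE_w\Big[\Big(\frac{\hat r}r-1\Big)(\bar\mu_w-\hat{\bar\mu}_w)\Big].$$
Its absolute value is at most a polynomial in $L$ times $e_\mu e_\rho$, which is $o_p(n^{-1/2})$.

*Limit law.* By (5) and Chebyshev's inequality,
$$\sqrt n(\hat\tau-\tau)=\sqrt n\,\big\{\overline{\psi_O(g^{\hat\theta})}+\overline{\psi_E(\hat p,g^{\hat\theta})}\big\}+o_p(1).\tag{6}$$
By Theorem 1, the leading term has conditional variance tending to $\sigma_\star^2$. The $q$th moments of $\psi_O$ and $\psi_E$ are polynomial in $L$, so Lyapunov's theorem gives the normal limit. The sample-mean bounds of Appendix B.1 give $\hat\sigma^2\to_p\sigma_\star^2$.

*Local alternatives.* Let $t_n=u_n/\sqrt n$. The pilot has $o(n)$ observations, so its law changes by $o(1)$ in total variation. The bounds above hold uniformly on sets of pilot outputs of probability tending to one. It suffices to argue along a deterministic sequence from these sets.

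The QMD expansion for a main-stage unit is uniform in $p$, since there are finitely many actions. Let $Z_n$ be $n^{-1/2}$ times the sum of $\ell$ over the remaining records and of $s_a$ over the main units. The log likelihood ratio is $u_nZ_n-u_n^2\operatorname{Var}(Z_n)/2+o_p(1)$. By (4), the covariance of $Z_n$ with the leading term of (6) is exactly $\dot\tau(s)$.

Along subsequences where $u_n\to u$ and $\operatorname{Var}(Z_n)$ converges, Lindeberg's theorem gives joint normality. Le Cam's third lemma (van der Vaart, 1998, Chapter 6) then shifts the limit by $u\dot\tau(s)$. By Lemma A.1, this is the limit of $\sqrt n(\tau^{t_n}-\tau)$. Contiguity preserves the consistency of $\hat\sigma^2$ and the vanishing probability of early stopping. ∎

### B.3 Proof of Theorem 3

**Lemma B.1 (Bound along one path).** For an admissible path with score $s$ and $\dot\tau(s)\ne0$, and for $C\ge4\dot\tau(s)^2$, the limit inferior in Theorem 3 is at least $\dot\tau(s)^2/\{I(s)+\pi^2/C^2\}$.

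*Proof.* Let $\omega(z)=1+\frac12\sin2z$. Build an auxiliary experiment by tilting $P_O$ by $\omega(t\ell)$, and tilting the response law of action $a$ given $X$ by $\omega(ts_a)$, with normalization. These families have the same scores as the true ones.

In both experiments, draw in advance a response for every unit and action, independently given the covariates. The data are a function of this array, the observational sample and the random seed. There are $O(n)$ independent factors, each at squared Hellinger distance $o(1/n)$ between the experiments. Their total variation distance thus vanishes uniformly over $|t|\le C/\sqrt n$. The loss and the spending divided by $n$ are bounded, so we may work in the auxiliary experiment.

There the score of the observed history is a martingale sum. The information from action $a$ at $x$ is at most a constant times $i_a(x)$, and tends to $i_a(x)$ as $t\to0$. By dominated convergence, the total Fisher information is
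$$nE_O\ell^2+E^t\sum_{j\le N}i_{a_j}(X_j)+o(n),$$
where $a_1,\dots,a_N$ are the actions taken.

Let $\Lambda=\sup_p\sum_aE_E(p_ai_a)/\bar c(p)$, so that $I(s)=E_O\ell^2+\Lambda/h$. The integrable function $\zeta=\max_a(i_a-\Lambda c_a)$ has $E_E\zeta\le0$, as one sees by letting $p$ pick the maximizing action. On every sample path,
$$\sum_{j\le N}i_{a_j}(X_j)\le\Lambda\sum_{j\le N}c_{a_j}(X_j)+\max_k\sum_{j\le k}\zeta(X_j),$$
with the maximum over initial segments of the stream. Truncation and Doob's inequality show that the last term has expectation $o(n)$. The information about $u=\sqrt n\,t$ is therefore at most $I(s)+o(1)$.

The van Trees inequality (Gill & Levit, 1995) bounds Bayes squared error below by the reciprocal of the average Fisher information plus the prior information. The prior $C^{-1}\cos^2\{\pi u/(2C)\}$ on $[-C,C]$ has information $\pi^2/C^2$. Apply the inequality to $\tilde u$, the projection of $\sqrt n(\tilde\tau-\tau)/\dot\tau(s)$ onto $[-C,C]$. The claim follows because, uniformly,
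$$\dot\tau(s)^2(\tilde u-u)^2\le\min\{n(\tilde\tau-\tau^t)^2,C^3\}+o(1).\qquad∎$$

We now construct paths. It suffices to specify probability laws $(P_O^t,Q_0^t,Q_1^t)$ with a common covariate marginal and $0<dP_w^t/dQ_w^t<1$. Indeed, draw the factual record from $P_O^t$. When $W=1-w$, draw $(S(w),Y(w))$ from the conditional law of $Q_w^t-P_w^t$ given $X$. Give the experimental population the same potential-outcome law given $X$. Latent unconfoundedness for $A$ then holds exactly when (1) holds at $t$.

For a small fixed $\eta>0$, write $[z]=z1\{|z|\le\eta\}$. Say that functions $f^t$, uniformly bounded above and away from zero, have *derivative* $d$ if $\|f^t-1-td\|_2=o(t)$. Call the derivative *sharp* if also $\|f^t-1-td\|_1=O(t^2)$. For $d\in L_2$,
$$\|td-[td]\|_1\le\eta^{-1}t^2E\big(d^21\{|td|>\eta\}\big)=o(t^2),\tag{7}$$
so $1+[td]$ has sharp derivative $d$. Both notions obey the usual rules under conditional expectations, products and reciprocals. This follows from Jensen's inequality and the identities
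$$fg-1=(f-1)+(g-1)+(f-1)(g-1),\qquad 1/f-1=-(f-1)+(f-1)^2/f.$$
Densities with derivative $d$ are QMD with score $d$.

**Lemma B.2 (Admissible paths).** Every $s\in\mathcal T$ is the score of an admissible path.

*Proof.* In arm $w$, evaluate $\ell$ at $W=w$ and let $\gamma=\alpha_w-\ell$, which is $\mathcal F_{A_P}$-measurable. Define $dP_O^t\propto(1+[t\ell])\,dP_O$ and $dQ_w^t=R^t\,dP_w^t$, where
$$R^t=\frac{1+[t\gamma]}{\rho_{w,A_P}}\cdot\frac{E_O(1+[t\ell]\mid X)}{E_w\{(1+[t\ell])(1+[t\gamma])\mid X\}}.$$
The second factor makes the covariate marginals agree, and it has derivative zero. The function $R^t$ is $\mathcal F_{A_P}$-measurable and exceeds one for small $\eta$. So Assumption 1 holds for $A_P$.

The densities $dP_w^t/dP_w$ and $dQ_w^t/dQ_w$ are bounded, with sharp derivatives $\ell$ and $\alpha_w$. Conditioning them on $\mathcal G_A$ and dividing shows that $dP_w^t/dQ_w^t$ on $\mathcal G_A$ is within $O(t^2)$ in $L_1$ of $\rho_a(1-t\gamma_a)$. This function is $\mathcal F_A$-measurable, which gives (3). ∎

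**Lemma B.3 (Exact paths).** Under the conditions of Theorem 3(b), for every $s\in\mathcal T$ and $\delta'>0$ there is an exact path whose score $s'$ satisfies $\Phi(s')\ge\Phi(s)-\delta'$.

*Proof.* Index the nested sets by $j=1,\dots,J$ and work in one arm at a time. Write $E=E_{O,w}$ and $R_j=1/\rho_{w,A_j}$. For $j<J$ put
$$z_j=R_{j+1}/R_j,\qquad D_j=z_j-1,\qquad \beta_j=z_j(\gamma_{j+1}-\gamma_j),\qquad\lambda_j=E(\ell\mid\mathcal G_{j+1})-E(\ell\mid\mathcal G_j).$$
By (1), $z_j$ is the density of $Q_w$ relative to $P_w$ on $\mathcal G_{j+1}$, conditionally on $\mathcal G_j$. The $j$th $Q_w$-martingale increment of $\alpha_w$ is $\lambda_j+\beta_j/z_j$. Hence
$$E(D_j\mid\mathcal G_j)=E(\lambda_j\mid\mathcal G_j)=E(D_j\lambda_j+\beta_j\mid\mathcal G_j)=0.\tag{8}$$
The constraint is singular on the event $\Omega_j^0=\{E(D_j^2\mid\mathcal F_j)=0\}$.

*Step 1: we may assume $\beta_j=0$ on $\Omega_j^0$.* Let $\mathcal H$ be the closed space of $f\in L_2(\mathcal F_{j+1})$ that vanish off $\Omega_j^0$ and satisfy $E(f\mid\mathcal G_j)=0$. Since $z_j=1$ on $\Omega_j^0$, the last condition is the same under $P_w$ and $Q_w$. The space is stable under multiplication by bounded $\mathcal F_j$-measurable functions, in particular by $R_j$ and $1/R_j$. So the $P_w$- and $Q_w$-orthogonal projections onto $\mathcal H$ agree on $\mathcal G_{j+1}$-measurable functions.

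Let $f^Q$ be the $Q_w$-projection of $\alpha_w$, and let $f^P$ be the $P_w$-projection of $\ell$. Their difference is the projection of $\gamma_{j+1}$, which by (8) equals $1_{\Omega_j^0}\beta_j$. Replace $\alpha_w$ by $\alpha_w-f^Q$ and $\ell$ by $\ell-1\{W=w\}f^P$. The new triple lies in $\mathcal T$, has $\beta_j=0$ on $\Omega_j^0$, and has the same $\beta_k$ for $k\ne j$.

This replacement does not decrease $\Phi$:

- $\dot\tau$ is unchanged, because $Y$ is $\mathcal G_j$-measurable.
- $E_O\ell^2$ does not increase, because $f^P$ is a projection.
- For $k\le j$, the score $s_{w,A_k}$ is unchanged.
- For $k>j$, the score $s_{w,A_k}$ loses its own projection onto $\mathcal H$. Since $\mathcal H$ is stable under multiplication by bounded functions of $X$, the orthogonality holds conditionally on $X$. So $i_{w,A_k}(X)$ does not increase.

Apply this step for every $j$ and $w$.

*Step 2: localization.* Let $\Gamma_\pm=\{\pm D_j>\delta,\ |\beta_j|\le1/\delta\}$. Let $\Omega_j^\delta\in\mathcal F_j$ be the event that both $\Gamma_+$ and $\Gamma_-$ have positive probability given $\mathcal F_j$. Since $D_j$ is conditionally centered, $\Omega_j^\delta$ increases to the complement of $\Omega_j^0$ as $\delta\downarrow0$.

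Multiply each pair $(\lambda_j,\beta_j)$ by the indicator of $\Omega_j^0\cup\Omega_j^\delta$, and rebuild $\ell$ and $\alpha_w$ from their increments. This preserves (8) and membership in $\mathcal T$. As $\delta\downarrow0$, the triple converges in $L_2$ to the previous one, and $\Phi$ is $L_2$-continuous. Fix $\delta$ so that the loss in $\Phi$ is at most $\delta'$, and call the result $s'$.

By Bayes' formula and the positive density of $Y$, both $\Gamma_\pm$ also have positive probability given $\mathcal G_j$ on $\Omega_j^\delta$. In particular, $v=E(D_j^2\mid\mathcal G_j)$ is positive there.

*Step 3: solving one constraint exactly.* Drop the index $j$ on $z,D,\lambda,\beta$. Let $\xi=E(\lambda\beta\mid\mathcal G_j)$, which is integrable and vanishes off $\Omega_j^\delta$. Define
$$z^t=z+[t\beta],\qquad f^\circ=1+[t\lambda]-t^2D\,\frac\xi v\,1\{|\xi|\le|t|^{-1/2}v\}.$$
The last term is uniformly $O(|t|^{3/2})$, so $f^\circ$ has derivative $\lambda$. The constraint error $e^t=E\{f^\circ(z^t-1)\mid\mathcal G_j\}$ equals
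$$E(D[t\lambda]+[t\beta]\mid\mathcal G_j)+E([t\lambda][t\beta]\mid\mathcal G_j)-t^2\xi1\{|\xi|\le|t|^{-1/2}v\},$$
up to a term of $L_1$ norm $O(|t|^{5/2})$. The first term is $o(t^2)$ in $L_1$ by (7) and (8). By dominated convergence, the other two are $t^2\xi+o(t^2)$ and $-t^2\xi+o(t^2)$ in $L_1$. Thus $\|e^t\|_1=o(t^2)$. Also $e^t=0$ off $\Omega_j^\delta$.

For $|t|\le\delta^2/2$, we have $\pm(z^t-1)\ge\delta/2$ on $\Gamma_\pm$. Set
$$f=f^\circ+\frac{\max(-e^t,0)\,1_{\Gamma_+}}{E\{(z^t-1)1_{\Gamma_+}\mid\mathcal G_j\}}+\frac{\max(e^t,0)\,1_{\Gamma_-}}{E\{(1-z^t)1_{\Gamma_-}\mid\mathcal G_j\}}.$$
Then $E\{f(z^t-1)\mid\mathcal G_j\}=0$ and $\|f-f^\circ\|_1\le2\|e^t\|_1/\delta=o(t^2)$. The positive $\mathcal G_{j+1}$-measurable function $f_j^t=f/E(f\mid\mathcal G_j)$ therefore satisfies
$$E(f_j^t\mid\mathcal G_j)=E(f_j^tz_j^t\mid\mathcal G_j)=1.\tag{9}$$

*Step 4: assembly.* Apply the construction of Lemma B.2 to the reduced record $(X,W,S_{A_1},Y)$, with the single set $A_1$. In arm $w$ it gives a bounded $\mathcal G_1$-measurable density $f_0^t$ and an $\mathcal F_1$-measurable ratio $R_1^t$. Define
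$$dP_w^t=\prod_{j=0}^{J-1}f_j^t\,dP_w,\qquad R_j^t=R_1^t\prod_{k=1}^{j-1}z_k^t,\qquad dQ_w^t=R_J^t\,dP_w^t.$$
Integrating with (9) from the last level down gives $dQ_w^t=R_j^t\,dP_w^t$ on $\mathcal G_j$. Each $R_j^t$ is $\mathcal F_j$-measurable and bounded, and exceeds one for small $\eta$. So Assumption 1 holds for every set. On $\mathcal G_1$ the laws are those of Lemma B.2. Hence the covariate marginals agree and the second moments of $Y$ stay bounded.

It remains to check QMD. For each $j\ge1$, replace $f_j^t$ by $f^\circ/E(f^\circ\mid\mathcal G_j)$. The resulting densities relative to $P_w$ and $Q_w$ are bounded, and by the product rule their derivatives are the components of $s'$. The replacement changes the measures by $o(t^2)$ in total variation. To see this, telescope the difference with bounded factors before index $j$ and exact factors after it, integrate out the later factors by (9), and use the boundedness of $R_J^t$. A change of $o(t^2)$ in total variation is $o(t)$ in Hellinger distance. So the exact path is QMD with score $s'$. ∎

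*Proof of Theorem 3.* We may assume $\delta<\sigma_\star^2$. Lemmas A.2 and B.2 give an admissible path with $\Phi(s)>\sigma_\star^2-\delta/2$. In case (b), Lemmas A.2 and B.3 give an exact one. Then $\dot\tau(s)>0$, and $I(s)>0$ by Lemma A.1. Since $\dot\tau(s)^2/I(s)\ge\Phi(s)$, Lemma B.1 with $C$ large enough completes the proof. ∎
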